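# High-probability Spectral Alignment Regret Bounds for Online Kernel Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online kernel selection with the hinge loss when only $m$ of $K$ kernels may be consulted in each round. For $m=2$, Liao and Li gave a high-probability regret bound of order $\sqrt{K\mathcal A_1}$, where $\mathcal A_1$ is the kernel alignment. The alignment is the trace of a scatter operator, and we ask whether $K$ has to multiply the trace. We show that it only has to multiply the Frobenius norm $\mathcal A_2$. Against hypotheses of constant norm, our algorithm has regret $\tilde O(\sqrt{\mathcal A_1}+\sqrt{K\mathcal A_2/m}+K/m)$ with high probability. It needs no information about the spectrum, and for $m=2$ it makes $\tilde O(T/K+1)$ kernel evaluations per round over $T$ rounds. We prove a matching lower bound for every integer spectrum of the kernel matrix with Frobenius norm at least $K/m$. The answer depends on the type of guarantee. For one spectrum, the optimal regret is $\tilde\Theta(T^{1/2})$ in expectation, $\tilde\Theta(T^{7/12})$ with high probability, and $\Theta(T^{2/3})$ against an adaptive adversary.

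**Keywords:** Model selection · Online learning · Kernel alignment.

## 1 Introduction

An online kernel method performs well only if its kernel suits the data, and a suitable kernel is rarely known in advance. In online kernel selection, the learner has candidates $\kappa_1,\dots,\kappa_K$ and receives examples $\{(\mathbf x_t,y_t)\}_{t=1}^T$ one at a time. It outputs a prediction $p_t$ before seeing $y_t$. Its regret w.r.t. a ball $\mathbb H_i$ in the RKHS of $\kappa_i$ is
$$\mathrm{Reg}_T(\mathbb H_i):=\sum_{t=1}^T\ell(p_t,y_t)-\min_{f\in\mathbb H_i}\sum_{t=1}^T\ell(f(\mathbf x_t),y_t).\tag{1}$$

Evaluating every candidate on every example is expensive. Liao and Li [17] therefore consult two kernels per round, one to predict and one to explore. They state a regret bound of order $\sqrt{K\mathcal A(\mathcal I_T,\kappa_i)}$ at a per-round time of $O(T/K)$, where $\mathcal A(\mathcal I_T,\kappa_i)$ is their variant of kernel alignment. With a known kernel the order is $\sqrt{\mathcal A(\mathcal I_T,\kappa_i)}$. The extra $\sqrt K$ looks inevitable, since each kernel is trained on a $1/K$ fraction of the data.

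However, recognizing that a kernel is aligned with the labels is easier than learning in its RKHS. The cost of learning is governed by the trace of the kernel matrix $\mathbf K$. In contrast, under random labels $\mathbf Y$, the statistic $\mathbf Y^\top\mathbf K\mathbf Y$ fluctuates by only $O(\|\mathbf K\|_F)$. So we ask: *which function of the spectrum does the number of kernels have to multiply?*

We show that it is the Frobenius norm, on arbitrary sequences fixed in advance.

- Theorem 1 removes $K$ from the trace term. For two kernels per round, it keeps the number of kernel evaluations of [17], up to logarithms.
- Theorem 2 gives a matching lower bound for each prescribed integer spectrum.
- Theorem 3 and Corollary 2 show that the trace returns against an adaptive adversary, and that the expected regret can be polynomially smaller than the high-probability regret.

For example, let $K=T^{1/3}$, and let the kernel matrix have $T^{2/3}$ eigenvalues equal to $T^{1/3}$. Alignment, small-loss and worst-case bounds for two kernels per round are all of order $T^{2/3}$. Ours is $\tilde O(\sqrt T)$, which is optimal even when the kernel is known.

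### 1.1 Related work

Yang et al. [20] treated kernel selection as a bandit problem. Li and Liao [13] obtained $\tilde O(\sqrt{KT})$ expected regret with one kernel per round, and Li et al. [16] studied the use of several models per round. In these bounds, as in [17], $K$ multiplies the whole complexity term. Later alignment bounds concern a single kernel [14] or evaluate all kernels in each round [15], as does the model selection algorithm of [7]. We know of no earlier bound that separates the cost of learning from the cost of selection through the spectrum.

That a mean can be tested with fewer samples than it can be estimated is classical [2], and Theorem 2 uses the standard second-moment argument from that literature. Kong and Valiant [10] used such a gap to estimate learnability, and Foster et al. [8] used it for model selection in contextual bandits. These works assume stochastic data. The Frobenius norm is also the normalization in the original kernel-target alignment [6].

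We borrow several tools:

- Uniform exploration beside the played arm is from [17, 19], and the black-box view of kernels is from [3].
- Our aggregation rule builds on second-order and multi-scale exponential weights [4, 5]. Its doubling thresholds are inspired by [1, 12].
- Paying for limited feedback with a negative quadratic term appears in [9].
- The adversary of Theorem 3 imitates the insider in Kyle's trading model [11].

## 2 Problem Setting

Let $T,K\ge2$, $\mathcal I_T=\{(\mathbf x_t,y_t)\}_{t\in[T]}$, $y_t\in\{-1,1\}$ and $\ell(p,y)=\max\{0,1-yp\}$. The kernels are positive semidefinite and normalized, so $\kappa_i(\mathbf x,\mathbf x)=1$. Kernel $\kappa_i$ has RKHS $\mathcal H_i$, feature map $\phi_i$ and kernel matrix $\mathbf K_i$. Put $F_i=\|\mathbf K_i\|_F$ and $\lambda_i=\|\mathbf K_i\|_{\rm op}$.

For $U\ge1$, let $\mathbb H_i=\{f\in\mathcal H_i:\|f\|\le U\}$. Let $L_T(f)=\sum_t\ell(f(\mathbf x_t),y_t)$, and let $f_i^*$ minimize it over $\mathbb H_i$. Predictions need not come from a hypothesis in $\mathbb H_i$. We write $\mathrm{clip}$ for the projection onto $[-1,1]$, which never increases the loss.

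**Definition 1 (Spectral alignment).** *Let $z_{t,i}=y_t\phi_i(\mathbf x_t)$, $\mu_i=\frac1T\sum_tz_{t,i}$ and*
$$C_i=\sum_{t=1}^T(z_{t,i}-\mu_i)\otimes(z_{t,i}-\mu_i).$$
*The trace, Frobenius norm and operator norm of $C_i$ are denoted by $\mathcal A_1(\kappa_i)\ge\mathcal A_2(\kappa_i)\ge\mathcal A_\infty(\kappa_i)$.*

Thus $\mathcal A_1(\kappa_i)=\mathrm{tr}\,\mathbf K_i-\frac1T\mathbf Y^\top\mathbf K_i\mathbf Y$ is exactly the alignment of [17]. We drop the index $i$ when the kernel is fixed. The operator $C+T\mu\otimes\mu$ has the same nonzero eigenvalues as $\mathbf K$. With $\nu=\|\mu\|$, this gives
$$T=\mathcal A_1+T\nu^2,\qquad \mathcal A_2\le F\le\mathcal A_2+T\nu^2,\qquad\mathcal A_\infty\le\lambda\le\mathcal A_\infty+T\nu^2.\tag{2}$$
Also $L_T(f^*)\le L_T(\mu)=\mathcal A_1$.

**Definition 2 ($m$-kernel learner).** *The learner sees the instances only through kernel values. In round $t$ it consults at most $m$ kernels, chosen adaptively, before or after $y_t$ is revealed. It may use $\kappa_i(\mathbf x_s,\mathbf x_t)$ only if it consulted $\kappa_i$ in both rounds $s$ and $t$.*

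Apart from its small reservoir, the algorithm B(AO)$_2$KS of [17] is a $2$-kernel learner. Unless stated otherwise, the adversary is oblivious, that is, $\mathcal I_T$ is fixed in advance.

Given $\delta\in(0,1)$, let $\Lambda=C_0\ln(KUT/\delta)$ for a large absolute constant $C_0$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\Lambda$. "W.h.p." means with failure probability $O(KT\Lambda e^{-\Lambda})$. We choose $C_0$ so that the $O(K)$ such statements used below hold together with probability at least $1-\delta$.

## 3 A High-probability Spectral Regret Bound

Let $2\le m\le K$, $N=2K/(m-1)$ and $W=16U$. Note that $N=\Theta(K/m)$.

### 3.1 Warm-up

In round $t$ we explore a uniformly random set $J_t$ of $m-1$ kernels. For $i\notin J_t$, set $b_{t,i}=b'_{t,i}=0$. For $i\in J_t$, draw a fair bit $b_{t,i}$. Then set $b'_{t,i}=b_{t,i}$ with probability $1/N$, and $b'_{t,i}=1-b_{t,i}$ otherwise. Each bit has mean $1/N$, and their product has mean $1/N^2$. So every kernel receives two independent Bernoulli samples $(b_t)$ and $(b'_t)$ of the rounds.

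Fix a kernel and a rate $\eta\le1/(32N)$. The *plain learner* $\mathsf P(\eta)$ starts from $h_1=0$. In a round where it is active, it predicts $\mathrm{clip}(h_t(\mathbf x_t))$. If also $b_t=1$ and $y_th_t(\mathbf x_t)<1$, then $h_{t+1}$ is the projection of $h_t+\eta Nz_t$ onto the ball of radius $W$. In all other cases $h_{t+1}=h_t$. The following guarantee is standard.

**Lemma 1.** *Suppose that $b_1,\dots,b_{t-1}$ determine whether round $t$ is active, and let $n$ be the number of active rounds. Fix $f$ with $\|f\|\le W$. W.h.p., the regret of $\mathsf P(\eta)$ w.r.t. $f$ on the active rounds is at most $10W^2\Lambda/\eta+2\eta Nn$. If all rounds are active and $\|f\|\le W/2$, then w.h.p. its loss is at most $(1+8\eta N)L_T(f)+12W^2\Lambda/\eta$.*

The term $\eta Nn$ measures the sampling error in the RKHS norm, and it leads to a regret of order $\sqrt{NT}$. But only the values of this error at the instances affect the predictions. Their total variance is of order $\eta^2NF^2$.

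### 3.2 A Gated Algorithm

Three difficulties stand between this observation and a regret bound.

(i) Zero-mean noise is harmless only where the hinge loss is linear, that is, on $[-1,1]$.

(ii) Any rule that keeps the predictions in $[-1,1]$ depends on the noise and therefore biases it.

(iii) Aggregating the kernels from sampled losses ordinarily costs $\sqrt{NT}$ by itself.

For (i), a gate passes the rounds with large predictions to a plain learner. For (ii), one sample operates the gate and the other makes the predictions. For (iii), we penalize the size of the predictions, which creates a negative term that pays for the aggregation.

**The gated learner $\mathsf G(\eta)$.** Let $c_1=\eta N/W^2$ and $c_2=32\eta N$, so that $c_1\le c_2\le1$. In round $t$, define
$$v_t=\eta N\sum_{s<t}b_sa_s\kappa(\mathbf x_s,\mathbf x_t),\qquad v'_t=\eta N\sum_{s<t}b'_sa_s\kappa(\mathbf x_s,\mathbf x_t).$$

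- If $|v_t|\le1/2$, the round is *open*. Predict $\mathrm{clip}(v'_t)$ and set $a_t=y_t-c_1v_t$.
- Otherwise the round is *closed*. Predict with a private copy of $\mathsf P(\eta)$ that is active in the closed rounds, and set $a_t=-c_2\,\mathrm{sgn}(v_t)$.

Neither the gate nor the coefficients $a_t$ depend on $(b'_t)$.

**Aggregation.** For each kernel $i$ and each $\eta\in\{2^{-j}/(32N):0\le j\le\lceil\log_2T\rceil\}$, the expert set $\mathcal E$ contains two experts with parameter $\theta_e=\eta/(72W^2)$. One is $\mathsf P(\eta)$, always active, with hint $o_e=0$. The other is $\mathsf G(\eta)$, with hint $o_e=1$. We add a *null expert*, attached to kernel 1, that predicts $0$ and has $o_e=1$ and $\theta_e=1/(4N)$.

Expert $e$ has kernel $i(e)$ and loss $\ell_{t,e}\in[0,2]$. Define
$$d_{t,e}=\ell_{t,e}-o_e,\qquad\hat d_{t,e}=Nb_{t,i(e)}d_{t,e},\qquad\gamma_e=\frac{\theta_e}{16\Lambda},\qquad\pi_e=\frac{\gamma_e}{|\mathcal E|}.$$
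Starting from scores $S_{0,e}=0$ and thresholds $B_{0,e}=\pi_e$, we use the weights
$$w_{t,e}=\pi_e\exp\big(\gamma_e(\rho_t-S_{t-1,e}-o_e)\big),\tag{3}$$
where the scalar $\rho_t$ makes them sum to one. If $w_{t,e}>B_{t-1,e}$, set $\tau_{t,e}=1$ and $B_{t,e}=2w_{t,e}$. Otherwise set $\tau_{t,e}=0$ and $B_{t,e}=B_{t-1,e}$. The scores are updated by
$$r_{t,e}=\hat d_{t,e}+\theta_e\hat d_{t,e}^2+\frac{\tau_{t,e}}{4\gamma_e},\qquad S_{t,e}=S_{t-1,e}+o_e+r_{t,e}+\gamma_er_{t,e}^2.\tag{4}$$
The charge $\tau_{t,e}/(4\gamma_e)$ makes each expert pay for the estimation error that its own weight causes. This lets very different rates coexist in a high-probability bound.

We call the method GOKS (Gated Online Kernel Selection).

**Algorithm 1** GOKS

```
Input: T, U, m, δ.
for t = 1, ..., T do
    Compute w_t by (3) and draw an expert E_t ~ w_t.
    Consult kernel i(E_t), output the prediction of E_t, and receive y_t.
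    Draw J_t and the bits b_{t,i}, b'_{t,i}.
    for i in J_t do
        Consult kernel i and store x_t for it.
        Compute the losses of its experts and update them.
    end for
    Update the thresholds, and update the scores by (4).
end for
```

Every expert's prediction is defined in every round, but it is computed only when the expert's kernel is consulted.

### 3.3 Regret bound

The main lemma concerns the gated learner. The term $\eta T$ in it carries no factor $N$.

**Lemma 2.** *Fix $f$ with $\|f\|\le W$, and suppose that*
$$32\eta\Lambda^2\big(N+\sqrt{N\lambda}\big)\le1.\tag{5}$$
*W.h.p., the predictions $p_t$ of $\mathsf G(\eta)$ satisfy*
$$\sum_t\ell(p_t,y_t)+\frac{c_1}{12}\sum_tp_t^2\le L_T(f)+O(\Delta),\qquad\Delta:=\frac{W^2\Lambda}\eta+\eta T+\eta NW^2\lambda+\frac{\eta^3N^2\Lambda F^2}{W^2}.$$

**Lemma 3.** *Let $\bar L=\sum_t\sum_ew_{t,e}\ell_{t,e}$. W.h.p., for every $e\in\mathcal E$,*
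$$\bar L\le\sum_t\ell_{t,e}+6\theta_eN\sum_td_{t,e}^2+O(\Lambda^2/\theta_e).$$

For a gated expert, $d_{t,e}^2=p_t^2$ and $6\theta_eN=c_1/12$. The quadratic terms of the two lemmas therefore cancel.

**Theorem 1.** *For every $\mathcal I_T$, with probability at least $1-\delta$, GOKS satisfies, for all $i\in[K]$,*
$$\mathrm{Reg}_T(\mathbb H_i)=\tilde O\left(U\sqrt{\mathcal A_1(\kappa_i)}+U\sqrt{\frac Km\mathcal A_2(\kappa_i)}+U^2\sqrt{\frac Km\mathcal A_\infty(\kappa_i)}+\frac{U^2K}m\right),$$
*and also $\mathrm{Reg}_T(\mathbb H_i)=\tilde O\big(U\sqrt{KL_T(f_i^*)/m}+U^2K/m\big)$.*

For constant $U$, the first bound is $\tilde O(\sqrt{\mathcal A_1}+\sqrt{K\mathcal A_2/m}+K/m)$. It involves only the spectrum of the comparator's kernel. Since $L_T(f_i^*)\le\mathcal A_1(\kappa_i)$, the second bound keeps the leading term at most $U\sqrt{K\mathcal A_1/m}$ for every $U$. Unlike B(AO)$_2$KS, the algorithm needs no alignment values for tuning.

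### 3.4 Time Complexity Analysis

A kernel stores an example only when it is explored. By the Chernoff bound, w.h.p. each kernel stores $O(T/N+\Lambda)$ examples. Its experts share the kernel values, so a round takes $O(m^2T/K+m\Lambda)$ kernel evaluations. Each value is used in $O(\ln T)$ arithmetic operations, and the norms needed for projection are maintained incrementally. The remaining work is to update $O(K\ln T)$ scores and solve the monotone scalar equation for $\rho_t$.

*Remark 1.* For a nonnegative kernel, such as a Gaussian kernel, and balanced labels, we have $\mathcal A_1=\frac1{2T}\sum_{s,t}\|z_s-z_t\|^2\ge T/2$. The bound $\sqrt{K\mathcal A_1}$ is then of worst-case order. If the row sums of $\mathbf K$ are at most $\varrho$, then $\mathcal A_2\le\sqrt{\varrho T}$. For constant $U$ and $m=2$, Theorem 1 gives $\tilde O(\sqrt T+\sqrt K(\varrho T)^{1/4}+K)$. When $\varrho\ll T$ this is a weak-signal regime: a comparator gains at most $U\sqrt{\varrho T}$ over predicting zero, and a regret of $\sqrt{KT}$ can erase the whole gain.

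## 4 Regret-Spectrum Trade-off

Fix integers $n_1\ge\dots\ge n_r\ge1$ with sum $T$, and let $\lambda=n_1$ and $F=(\sum_jn_j^2)^{1/2}$. A sequence *has spectrum* $(n_j)$ if these are the nonzero eigenvalues of each of its $K$ kernel matrices. The lower bounds use the following kernels on $\mathbb R^K$, with $\mathrm{sgn}(0)=1$:
$$\kappa_i(\mathbf x,\mathbf x')=\mathrm{sgn}(x_i)\,\mathrm{sgn}(x_i')\,\mathbb I_{|x_i|=|x_i'|}.\tag{6}$$

### 4.1 Lower Bound

**Theorem 2.** *Let $1\le m\le K$ and $1\le U^2\le F/\lambda$. For every $m$-kernel learner, there are a sequence with spectrum $(n_j)$ and an index $i$ such that, with probability at least $1/32$,*
$$\mathrm{Reg}_T(\mathbb H_i)=\Omega\left(U\sqrt T+U\sqrt{F\min\{K/m,F\}}\right).$$
*This remains true if the learner may consult kernels on past examples, provided that it consults at most $mT$ example–kernel pairs in expectation.*

The last sentence accounts for devices such as reservoirs. Combining Theorems 1 and 2 with (2) answers our question.

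**Corollary 1.** *Let $2\le m\le K$, $\delta<1/32$ and $U^2\max\{\lambda,K/m\}\le F$. On sequences with spectrum $(n_j)$, the smallest regret that an $m$-kernel learner can guarantee with probability $1-\delta$ is*
$$\tilde\Theta\left(U\sqrt T+U\sqrt{KF/m}\right).$$

For $U=1$ the condition is just $K/m\le F$, which holds for every spectrum when $K\le m\sqrt T$. Up to logarithms, selection then costs no more than learning exactly when $K/m\le T/F$.

### 4.2 Adaptive Adversaries and Expected Regret

An *adaptive* adversary sees which kernels were consulted in earlier rounds.

**Theorem 3.** *Under the conditions of Theorem 2, for every learner as in Definition 2, there are an index $i$ and an adaptive adversary producing sequences with spectrum $(n_j)$ such that*
$$\mathbb E\,\mathrm{Reg}_T(\mathbb H_i)\ge\frac{3U}8\Big(\sum_jn_j\min\{n_j,K/m\}\Big)^{1/2}.$$

If $n_r\ge K/m$, this equals $\frac38U\sqrt{KT/m}$. So $K$ does multiply the trace against such an adversary, and Theorem 1 cannot be extended to it. In the other direction, a guarantee in expectation can beat Corollary 1.

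**Corollary 2.** *Let $T=k^6$ for an integer $k\ge2$, and let $K=\sqrt T$, $m=2$ and $U=1$. Let the spectrum consist of $T^{2/3}$ eigenvalues equal to $T^{1/3}$. The optimal regret is as follows.*

| Adversary | Guarantee | Optimal regret |
|---|---|---|
| oblivious | in expectation, for each $i$ | $\tilde\Theta(T^{1/2})$ |
| oblivious | with probability $1-\delta$, $\delta<1/32$ | $\tilde\Theta(T^{7/12})$ |
| adaptive | in expectation, for each $i$ | $\Theta(T^{2/3})$ |

## 5 Conclusion

The alignment measures the cost of learning with a kernel. The cost of finding that kernel among $K$ candidates, with high probability, is measured by the Frobenius norm of the same operator. Our bounds match under the condition of Corollary 1. We have not determined whether the term $U^2\sqrt{K\mathcal A_\infty/m}$ is necessary for larger $U$, nor the optimal expected regret for a general spectrum.

# Supplementary Material

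## A Concentration Inequalities

**Lemma 4.** *Let $b_t$ be adapted bits with conditional mean $1/N$, let $X_t$ be predictable, and let $\theta,V,B>0$ be constants. Each of the following holds with probability at least $1-2e^{-\Lambda}$.*

*(a) If $\theta N|X_t|\le1$, then $|\sum_t(Nb_t-1)X_t|\le\theta N\sum_tX_t^2+\Lambda/\theta$.*

*(b) If $\theta N|X_t|\le1/2$, then $\sum_tX_t\le\sum_t\big(Nb_tX_t+\theta(Nb_tX_t)^2\big)+\Lambda/\theta$.*

*(c) If the $X_t$ are Euclidean vectors with $\|X_t\|\le B$ and $\sum_t\|X_t\|^2\le V^2$, then $\|\sum_t(Nb_t-1)X_t\|\le\sqrt{2N\Lambda}\,V+N\Lambda B$.*

*Proof.* We use $e^x\le1+x+x^2$ for $x\le1$, and
$$e^{-x-x^2}\le1-x\quad\text{for }x\le1/2.\tag{7}$$
By the first inequality, $\exp(\pm\theta(Nb_t-1)X_t-\theta^2NX_t^2)$ has conditional mean at most one. By (7), the conditional mean of $\exp(\theta X_t-\theta Nb_tX_t-(\theta Nb_tX_t)^2)$ is at most $e^{\theta X_t}(1-\theta X_t)\le1$. Markov's inequality gives (a) and (b).

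Part (c) follows from Pinelis's Bernstein inequality [18]. It states that a Hilbert-space martingale started at zero, with increments of norm at most $a$ and conditional second moments summing to at most $v$, has norm at least $s$ with probability at most $2\exp(-s^2/(2v+2as/3))$. Take $a=NB$ and $v=NV^2$. ∎

## B Proof of Lemma 1

Let $\mathcal M$ be the set of active rounds with $\langle z_t,h_t\rangle<1$, and let
$$X_t=\mathbb I_{t\in\mathcal M}\big(\langle z_t,f-h_t\rangle-\eta N/2\big).$$
Projection is nonexpansive, so $\|h_{t+1}-f\|^2\le\|h_t-f\|^2-2\eta Nb_tX_t$. Hence $\sum_tNb_tX_t\le W^2/(2\eta)$. Since $|X_t|\le3W$, Lemma 4(a) with $\theta=\eta/(9W^2)$ gives
$$\sum_{t\in\mathcal M}\langle z_t,f-h_t\rangle\le10W^2\Lambda/\eta+2\eta N|\mathcal M|.\tag{8}$$
The left side bounds the regret on the active rounds, which proves the first claim.

For the second claim, apply (8) also to $2f$. Each summand is then at least $1-2\ell(f(\mathbf x_t),y_t)$. As $2\eta N\le1/16$, we get $|\mathcal M|\le4L_T(f)+20W^2\Lambda/\eta$. Substitute this in (8) for $f$. ∎

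## C Proof of Lemma 2

Let $\mathbf L$ be the strictly lower triangular part of $\mathbf K$, so that $\mathbf K=\mathbf L+\mathbf L^\top+\mathbf I$. We use three facts.

- Every row and column of $\mathbf L$ has norm at most $\sqrt\lambda$, because $(\mathbf K^2)_{tt}\le\lambda\mathbf K_{tt}=\lambda$.
- $\|\mathbf L\|_{\rm op}\le\Lambda\lambda$. Indeed, dyadic splitting writes $\mathbf L$ as a sum of $\lceil\log_2T\rceil$ matrices, each made of submatrices of $\mathbf K$ with disjoint rows and disjoint columns.
- For $h\in\mathcal H$, the vector $\mathbf h=(h(\mathbf x_t))_t$ has norm at most $\sqrt\lambda\|h\|$.

Let $u_t=c_1v_t$ in open rounds and $u_t=c_2\,\mathrm{sgn}(v_t)$ in closed rounds. Then $a_t+u_t=y_t\mathbb I_{t\text{ open}}$ and $|a_t|\le2$. Let $n$ be the number of closed rounds, and let $Q=\sum_{t\text{ open}}v_t^2$. Thus
$$\|u\|\le c_1\sqrt Q+c_2\sqrt n.\tag{9}$$
Define
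$$g=\eta\sum_ta_t\phi(\mathbf x_t),\qquad\bar v=\eta\mathbf La,\qquad\xi=v-\bar v,\qquad\xi'=v'-\bar v.$$

**Step 1: the sampling noise.** We have $\xi=\sum_s(Nb_s-1)\eta a_s\mathbf L_{\cdot s}$ with $a_s$ predictable, and the same holds for $\xi'$ with $b'_s$. Lemma 4(c), applied to each coordinate, and (5) give w.h.p.
$$\|\xi\|_\infty,\ \|\xi'\|_\infty\le2\eta\big(\sqrt{2N\Lambda\lambda}+N\Lambda\big)\le1/4.\tag{10}$$
Applied to the whole vectors, with $V=2\eta F$ and $B=2\eta\sqrt\lambda$, it gives
$$\Xi:=\|\xi\|^2+\|\xi'\|^2=O(\eta^2N\Lambda F^2+\lambda),\qquad\text{hence }c_1\Xi=O(\Delta).\tag{11}$$
By (10), $|v'_t|\le1$ in open rounds, so the loss there is $1-y_tv'_t$. The regret on the open rounds is therefore at most $-\Gamma$, where
$$\Gamma:=\langle a+u,v'-\mathbf f\rangle=\langle a,\bar v-\mathbf f\rangle-\langle u,\mathbf f\rangle+\langle u,\bar v\rangle+D,\qquad D:=\langle a+u,\xi'\rangle.$$

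**Step 2: the noiseless terms.** Expanding $\|g\|^2=\eta^2a^\top\mathbf Ka$ gives
$$\langle a,\bar v-\mathbf f\rangle=\frac{\|g\|^2}{2\eta}-\frac\eta2\|a\|^2-\frac{\langle g,f\rangle}\eta\ge\frac{\|g\|^2}{4\eta}-\frac{W^2}\eta-2\eta T.\tag{12}$$
Also $\langle u,\mathbf f\rangle\le W\sqrt\lambda\|u\|$.

**Step 3: the noise in the predictions.** Exchanging the order of summation gives $D=\sum_s(Nb'_s-1)a_s\zeta_s$, where
$$\zeta=\eta\mathbf L^\top(a+u)=\mathbf g-\bar v-\eta a+\eta\mathbf L^\top u.$$
The entries of $\bar v$ may be large in closed rounds, so we truncate them. Let $\tilde v_s=\bar v_s$ in open rounds and $\tilde v_s=\mathrm{sgn}(v_s)/4$ in closed rounds. Define $\tilde\zeta$ and $\tilde D$ like $\zeta$ and $D$, with $\tilde v$ in place of $\bar v$.

In a closed round $a_s=-u_s$, and $u_s(\bar v_s-\tilde v_s)\ge0$ by (10). Since $Nb'_s-1\ge-1$,
$$D=\tilde D+\sum_{s\text{ closed}}(Nb'_s-1)u_s(\bar v_s-\tilde v_s)\ge\tilde D-\langle u,\bar v-\tilde v\rangle.$$
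Using $v_s\bar v_s\ge(v_s^2-\xi_s^2)/2$ in open rounds, we obtain
$$\langle u,\bar v\rangle+D\ge\langle u,\tilde v\rangle+\tilde D\ge\frac{c_1}2(Q-\Xi)+\frac{c_2n}4-|\tilde D|.\tag{13}$$

Now condition on the whole sequence $(b_t)$. This fixes $a$ and $\tilde\zeta$, while the $b'_s$ remain independent bits of mean $1/N$. By Lemma 4(c), w.h.p.
$$|\tilde D|\le2\sqrt{2N\Lambda}\,\|\tilde\zeta\|+2N\Lambda\|\tilde\zeta\|_\infty.$$
On the event (10), the three facts above give
$$\|\tilde\zeta\|\le\sqrt\lambda\|g\|+\sqrt Q+\sqrt\Xi+\sqrt n+2\eta\sqrt T+\eta\Lambda\lambda\|u\|,\qquad\|\tilde\zeta\|_\infty\le\|g\|+2+\eta\sqrt\lambda\|u\|.$$
By (5), we have $\sqrt{N\Lambda\lambda}+N\Lambda\le1/\eta$, $\ \eta\Lambda^{3/2}\sqrt{N\lambda}+\eta N\Lambda\le1$ and $\eta\sqrt{N\Lambda T}\le\eta T+1$. Therefore
$$|\tilde D|=O\Big(\frac{\|g\|+1}\eta+\eta T+\sqrt\lambda\|u\|+\sqrt{N\Lambda(Q+n+\Xi)}\Big).\tag{14}$$

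**Step 4: cancellation.** For any absolute constant $C'$, the AM–GM inequality and (9) give
$$C'\frac{\|g\|}\eta\le\frac{\|g\|^2}{4\eta}+O(1/\eta),\qquad C'W\sqrt\lambda\|u\|\le\frac{c_1Q}8+\frac{c_2n}{16}+O(c_2W^2\lambda),$$
$$C'\sqrt{N\Lambda(Q+n+\Xi)}\le\frac{c_1}{16}(Q+n+\Xi)+O(N\Lambda/c_1).$$
All three remainders are $O(\Delta)$. Together with (11)–(14), this yields
$$\Gamma\ge c_1Q/4+c_2n/8-O(\Delta).$$
By Lemma 1, the regret on the closed rounds is at most $10W^2\Lambda/\eta+c_2n/16$. Hence
$$\sum_t\ell(p_t,y_t)+\frac{c_1Q}4+\frac{c_2n}{16}\le L_T(f)+O(\Delta).$$
Finally, $v'=v-\xi+\xi'$ implies $\sum_tp_t^2\le n+3Q+3\Xi$. The lemma follows from $c_1/12\le c_2/16$ and (11). ∎

## D Proof of Lemma 3

All experts have $\theta_eN\le1/4$ and $|d_{t,e}|\le2$. Thus $\theta_e|\hat d_{t,e}|\le1/2$ and $\gamma_e|r_{t,e}|\le1/2$. Also $\ln(1/\pi_e)=O(\Lambda)$.

**Step 1: a potential.** Let
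$$\Psi(S)=\max_\rho\Big\{\rho-\sum_e\frac{\pi_e}{\gamma_e}\exp\big(\gamma_e(\rho-S_e)\big)\Big\}.$$
This function is concave. At $S_{t-1}+o$, the maximizer is $\rho_t$ and the gradient is $w_t$. So $\Psi(S_{t-1}+o)\ge\Psi(S_{t-1})+\langle w_t,o\rangle$.

Taking $\rho=\rho_t$ in $\Psi(S_t)$ and using (7) gives $\Psi(S_t)\ge\Psi(S_{t-1}+o)+\langle w_t,r_t\rangle$. Taking $\rho=0$ gives $\Psi(0)\ge-1$. Keeping a single term of the sum gives $\Psi(S_T)\le S_{T,e}+\ln(1/\pi_e)/\gamma_e$. Hence, for every $e$,
$$\sum_t\langle w_t,o+r_t\rangle\le S_{T,e}+O(\Lambda/\gamma_e).\tag{15}$$

**Step 2: the left side of (15).** Fix $e$ and drop it from the notation. Apply Lemma 4(b) to $X_t=\min\{w_t/\omega,1\}d_t$ for each of the $O(\Lambda)$ levels $\omega\in\{\pi,2\pi,4\pi,\dots\}$ with $\omega\le4$. Every $w_t$ is at most $B_T\le2$, and some level lies in $[B_T,2B_T]$. That level gives
$$\sum_tw_td_t\le\sum_tw_t(\hat d_t+\theta\hat d_t^2)+\frac{B_T}{8\gamma}.$$
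Either $B_T=\pi$, or the last round with $\tau_t=1$ has $w_t=B_T/2$. In both cases $\sum_tw_t\tau_t/(4\gamma)\ge(B_T-\pi)/(8\gamma)$. Therefore $\sum_tw_td_t\le\sum_tw_tr_t+\pi/(8\gamma)$. Summing over the experts gives
$$\bar L\le\sum_t\langle w_t,o+r_t\rangle+1/8.$$

**Step 3: the right side of (15).** Fix $e$ again. Each charge at least doubles the threshold, so $\sum_t\tau_t=O(\Lambda)$. Moreover $\gamma r_t^2\le\theta\hat d_t^2+\tau_t/(8\gamma)$. With $X_t=d_t+2\theta Nd_t^2$, this gives
$$S_T\le\sum_t(o+Nb_tX_t)+O(\Lambda/\gamma).$$
Since $|X_t|\le2|d_t|\le4$, Lemma 4(a) yields
$$\sum_tNb_tX_t\le\sum_td_t+6\theta N\sum_td_t^2+\Lambda/\theta.$$
Combine the three steps, using $o+d_t=\ell_t$ and $\Lambda/\gamma=16\Lambda^2/\theta$. ∎

## E Proof of Theorem 1

Fix a kernel and write $L^*=L_T(f^*)$. All comparators and rates chosen below depend only on $\mathcal I_T$, so the lemmas apply to them.

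**Step 1: tuning.** Let $R\ge32W^2N$. If $R>T$, then $\bar L\le2R$ trivially. Otherwise the grid contains a rate $\eta\in[W^2/(2R),W^2/R]$.

First take $R=W\sqrt T+W\sqrt{NF}+32W^2\Lambda^2(N+\sqrt{N\lambda})$. Then (5) holds, and
$$\Delta\le2\Lambda R+\frac{W^2T}R+\frac{W^4N\lambda}R+\frac{\Lambda W^4N^2F^2}{R^3}=O(\Lambda R).$$
Lemmas 2 and 3 for the expert $\mathsf G(\eta)$ give, for any fixed $f$ with $\|f\|\le16U$,
$$\bar L\le L_T(f)+O(\Lambda^4)\big(U\sqrt T+U\sqrt{NF}+U^2\sqrt{N\lambda}+U^2N\big).\tag{16}$$

Next take $R=W\sqrt{NL_T(f)}+32W^2N$. Apply Lemmas 1 and 3 to $\mathsf P(\eta)$, for which $d_{t,e}^2\le2\ell_{t,e}$. For any fixed $f$ with $\|f\|\le8U$, they give
$$\bar L\le L_T(f)+O(\Lambda^2)\big(U\sqrt{NL_T(f)}+U^2N\big).\tag{17}$$

**Step 2: centering.** Let $R^*=U\sqrt{\mathcal A_1}+U\sqrt{N\mathcal A_2}+U^2\sqrt{N\mathcal A_\infty}+U^2N$. We show that $\bar L\le L^*+\tilde O(R^*)$. For any $f$, the numbers $\epsilon_t=\langle f,z_t-\mu\rangle$ satisfy $\sum_t\epsilon_t=0$ and $\sum_t\epsilon_t^2\le\|f\|^2\mathcal A_\infty$.

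*Case 1: $T\nu^2\le\mathcal A_\infty$.* By (2), $T\le2\mathcal A_1$, $F\le2\mathcal A_2$ and $\lambda\le2\mathcal A_\infty$. Apply (16) to $f^*$.

*Case 2: $T\nu^2>\mathcal A_\infty$ and $4U\nu\le1$.* Let $f=4U\mu/\nu$. Its loss in round $t$ is at most $1-4U\nu-\epsilon_t+\max\{\epsilon_t,0\}$. Since $L^*\ge T-U\nu T$,
$$L_T(f)\le T-4U\nu T+2U\sqrt{T\mathcal A_\infty}\le T-2U\nu T\le L^*-U\nu T.$$
Here $T\le\frac{16}{15}\mathcal A_1$. Applying (16) to $f$ and using (2), we get
$$\bar L\le L^*+\tilde O(R^*)+O(\Lambda^4)U^2\nu\sqrt{NT}-U\nu T.$$
By AM–GM, the last two terms sum to at most $O(\Lambda^8)U^3\nu N=\tilde O(U^2N)$.

*Case 3: $4U\nu>1$.* Let $f=2\mu/\nu^2$, so that $\|f\|\le8U$. Its loss in round $t$ is $\max\{0,-1-\epsilon_t\}\le\epsilon_t^2/4$. Hence $L_T(f)\le16U^2\mathcal A_\infty$. Apply (17) to whichever of $f$ and $f^*$ has the smaller loss.

**Step 3: drawing the expert.** Given the past, $\ell_{t,E_t}\in[0,2]$ has mean $\langle w_t,\ell_t\rangle$ and variance at most twice that. For fixed $s\in(0,1/2]$, the argument of Lemma 4(a) gives w.h.p.
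$$\sum_t\ell_{t,E_t}\le(1+2s)\bar L+\Lambda/s.$$
Take $s=1/(2\sqrt{1+L^*})$. This at most doubles an upper bound on $\bar L-L^*$ and adds $O(\Lambda\sqrt{1+L^*})$. The first claim now follows from Step 2 and $L^*\le\mathcal A_1$. The second follows from (17) with $f=f^*$. A union bound over the kernels completes the proof. ∎

## F Proof of Theorem 2

Use the kernels (6), and let the $i$-th coordinate of $\mathbf x_t$ be $y_t\sigma_{t,i}j_{t,i}$, with a sign $\sigma_{t,i}$ and a class $j_{t,i}\in[r]$. Then $z_{t,i}=\sigma_{t,i}\mathbf e_{j_{t,i}}$ for orthonormal vectors $\mathbf e_j\in\mathcal H_i$.

Independently for each $i$, let $(j_{t,i})_t$ be a uniformly random arrangement in which class $j$ occurs $n_j$ times. Every kernel matrix is then a direct sum of rank-one blocks with eigenvalues $n_j$. We reveal the whole coordinate whenever a pair $(t,i)$ is consulted, which can only help the learner.

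We may assume $|p_t|\le1$. Let $\Gamma=\sum_ty_tp_t$. If $f\in\mathbb H_i$ has $|f(\mathbf x_t)|\le1$ for all $t$, then
$$\mathrm{Reg}_T(\mathbb H_i)\ge X-\Gamma,\qquad X:=\sum_t\langle f,z_{t,i}\rangle.\tag{18}$$
Under the null law $\mathbb P_0$, all labels and signs are independent and uniform. The instances are then independent of the labels, so $\mathbb E_0\Gamma=0$ and $\mathbb E_0\Gamma^2\le T$. Note that $U^2\lambda\le F\le T$.

**Step 1: the cost of learning.** Fix $i$, and let $Z_j$ be the sum of its signs in class $j$. The function $f=U\sum_j\mathrm{sgn}(Z_j)\sqrt{n_j/T}\,\mathbf e_j$ is admissible in (18).

Khintchine's inequality $\mathbb E_0|Z_j|\ge\sqrt{n_j/2}$ gives $\mathbb E_0X\ge U\sqrt{T/2}$. Cauchy–Schwarz gives $\mathbb E_0X^2\le U^2T$. Thus $X-\Gamma$ has mean at least $U\sqrt{T/2}$ and second moment at most $4U^2T$. By the Paley–Zygmund inequality, $X-\Gamma\ge U\sqrt{T/8}$ with probability at least $1/32$.

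**Step 2: the cost of selection.** Let $N_0=\min\{K/m,F\}$, and let $M_i$ be the number of examples on which kernel $i$ is consulted. Choose $i$ with $\mathbb E_0M_i\le mT/K\le T/N_0$. Put $M=\min\{T,\lfloor8T/N_0\rfloor\}$. By the inequalities of Markov and Chebyshev, the event
$$\mathcal G=\{M_i\le M,\ \Gamma\le4\sqrt T\}$$
has $\mathbb P_0(\mathcal G)\ge13/16$.

Define $\mathbb P_1$ by changing only the signs of kernel $i$. Draw independent uniform signs $\varepsilon_j$. Given these and the classes, let the $\sigma_{t,i}$ be independent with means $\beta\varepsilon_{j_{t,i}}$, where $\beta^2=N_0/(32F)$.

Under both laws, the pairs $(j_{t,i},\sigma_{t,i})_t$ are exchangeable. They are also independent of the labels, the other coordinates and the learner's coins. So the interaction can be simulated by drawing these pairs as a list and using the next entry whenever kernel $i$ is consulted on a new example. The event $\mathcal G$ depends on the list only through its first $M$ entries.

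The classes of these entries have the same law under $\mathbb P_0$ and $\mathbb P_1$. Given the classes, with counts $k_j$, the likelihood ratio of the signs has second moment under $\mathbb P_0$ equal to
$$\prod_j\frac{(1+\beta^2)^{k_j}+(1-\beta^2)^{k_j}}2\le\exp\Big(\beta^4\sum_j\binom{k_j}2\Big).$$
The inequality uses $\binom k{2l}\le\binom k2^l/l!$. The Kullback–Leibler divergence is at most the expected logarithm of this second moment, and hence at most
$$\beta^4\binom M2\sum_j\frac{n_j(n_j-1)}{T(T-1)}\le\frac{\beta^4M^2F^2}{2T^2}\le\frac1{32}.$$
Pinsker's inequality gives $\mathbb P_1(\mathcal G)\ge13/16-1/8=11/16$.

Now take $f=(U/F)\sum_j\varepsilon_jn_j\mathbf e_j$. It has norm $U$ and values at most $U\lambda/F\le1$ in absolute value. Given $\varepsilon$ and the classes, $X$ has mean $U\beta F$ and variance at most $U^2\sum_jn_j^3/F^2\le U^2\lambda\le T$. By Chebyshev's inequality and (18), with $\mathbb P_1$-probability at least $5/8$,
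$$\mathrm{Reg}_T(\mathbb H_i)\ge U\sqrt{N_0F/32}-8\sqrt T.$$

Use Step 2 if $\sqrt{N_0F/32}\ge16\sqrt T$, and Step 1 otherwise. Averaging over the data gives a fixed sequence with the stated property. The only restriction on the learner that we used is $\sum_i\mathbb E_0M_i\le mT$, which proves the last sentence of the theorem. ∎

## G Proof of Theorem 3

Use the encoding of Section F, with one fixed arrangement of the classes shared by all kernels. Let
$$g_j=\sqrt{n_j\min\{n_j,K/m\}},\qquad H^2=\sum_jg_j^2,\qquad\beta_j=\frac{g_j}{2n_j}\le\frac12.$$
Draw an index $i^*$ and signs $\varepsilon_j$ uniformly. The labels, and the signs of all kernels other than $i^*$, are independent and uniform.

The adversary keeps numbers $q_j$, initially zero. In a round of class $j$, it draws $\sigma=\sigma_{t,i^*}$ with mean $\beta_j(\varepsilon_j-q_j)$. If the learner consults $i^*$ in that round, the adversary then sets
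$$q_j\leftarrow q_j+\beta_j(1-q_j^2)\sigma.$$
This keeps $|q_j|\le1$, so the means are valid.

We claim that, given $i^*$ and the learner's observations, the $\varepsilon_j$ are independent with means $q_j$. Suppose this holds before a round. If $i^*$ is not consulted, the round reveals nothing about $\varepsilon$. If it is consulted, then $\sigma$ has conditional mean $\beta_j\mathbb E[\varepsilon_j-q_j]=0$. Bayes' rule gives the new mean of $\varepsilon_j$ as
$$\mathbb E\big[\varepsilon_j\big(1+\sigma\beta_j(\varepsilon_j-q_j)\big)\big]=q_j+\beta_j(1-q_j^2)\sigma.$$
The likelihood involves no other $\varepsilon_{j'}$, so the claim follows by induction.

Every observed sign is thus uniform given the earlier observations and $i^*$. The observations therefore have the same law as when all signs are uniform, and they are independent of $i^*$. Consequently $\mathbb E\Gamma=0$, and kernel $i^*$ is consulted in at most $n_jm/K$ rounds of class $j$ in expectation.

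Since $q_j$ is a martingale, $\mathbb Eq_j^2\le\beta_j^2n_jm/K\le1/4$ at all times. In every round of class $j$, we obtain
$$\mathbb E[\varepsilon_j\sigma_{t,i^*}]=\beta_j(1-\mathbb E[\varepsilon_jq_j])=\beta_j(1-\mathbb Eq_j^2)\ge3\beta_j/4.$$

Let $f=(U/H)\sum_j\varepsilon_jg_j\mathbf e_j\in\mathbb H_{i^*}$. As $g_j/n_j\ge g_1/n_1$, its values are at most $Ug_1/H\le U\lambda/F\le1$ in absolute value. By (18),
$$\mathbb E\,\mathrm{Reg}_T(\mathbb H_{i^*})\ge\frac UH\sum_jg_jn_j\frac{3\beta_j}4=\frac{3UH}8.$$
Some fixed value of $i^*$ attains at least this average. ∎

## H Proof of Corollary 2

Here $K=k^3$, $\lambda=k^2$ and $F=k^4$. The second row is Corollary 1.

For the third row, Theorem 3 gives the lower bound $3k^4/8$. Always predicting zero has regret at most $\|\sum_tz_{t,i}\|\le\sqrt{\lambda T}=k^4$.

For the first row, Step 1 of Section F gives the lower bound $\sqrt{T/2}$. For the upper bound, choose $k^2$ kernels uniformly at random. Run GOKS on them with radius $k$ in place of $U$, and with $\delta=1/T$. Let $\Gamma=\sum_ty_tp_t$. Fix $i$, and put $s_t=y_tf_i^*(\mathbf x_t)\in[-1,1]$. Then $\sum_ts_t^2\le k^2$ and $\mathrm{Reg}_T(\mathbb H_i)=\sum_ts_t-\Gamma$.

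Kernel $i$ is chosen with probability $1/k$. In that case each of the four terms in Theorem 1 is $\tilde O(k^4)$. Comparing with $kf_i^*$ and using $\min\{1,x\}\ge x-x^2/4$, the conditional mean of $\Gamma$ is at least
$$\sum_t\min\{1,ks_t\}-\tilde O(k^4)\ge k\sum_ts_t-\tilde O(k^4).$$
If kernel $i$ is not chosen, Lemma 3 for the null expert gives $\bar L\le T+\tilde O(k^2)$ w.h.p. The conditional mean of $\Gamma$ is then at least $-\tilde O(k^2)$. In both cases the failure event contributes only $O(1)$.

Averaging the two cases gives $\mathbb E\Gamma\ge\sum_ts_t-\tilde O(k^3)$, that is, $\mathbb E\,\mathrm{Reg}_T(\mathbb H_i)=\tilde O(\sqrt T)$. ∎
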